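# Regularized Toeplitz-Block Least Squares Problems with Many Frames Can Be Solved in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoring an image from $k$ blurred frames leads to the problem $\min \|b-Tx\|_2^2+\mu^2\|x\|_2^2$ with $\mu>0$, where $T$ is a stack of $k$ matrices of order $mn$, each made of $n$-by-$n$ Toeplitz blocks. We construct a randomized FFT-based preconditioner for which, with high probability, the preconditioned normal equations have condition number bounded by an absolute constant. Nothing is assumed about the entries of the blocks.

The problem is thereby solved in $\tilde O(km^2n+m^\omega n)$ exact arithmetic operations. If the frames are also block-Toeplitz and $m\le n$, the cost is $\tilde O(kmn+m^{\omega-1}n)$. Here $\omega$ is an exponent for matrix multiplication, and $\tilde O$ hides powers of the logarithms of the dimensions, of $\|T\|_2/\mu$, of the accuracy and of the failure probability. In both bounds the first term is the size of the data and the second does not depend on $k$. The cost is therefore nearly linear whenever $k\ge m^{\omega-2}$. The proof rests on a logarithmic bound, independent of $k$, for the leverage of a block row of a block Toeplitz matrix.

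**Key Words.** Least squares, Toeplitz-block matrix, preconditioned conjugate gradients, leverage scores, Hankel operators, nested dissection, multiframe deconvolution.

**AMS(MOS) Subject Classifications.** 65F08, 65F20, 15B05, 47B35, 68W20.

## 1 Introduction

This paper concerns the cost of solving

$$\min_x\ \|b-Tx\|_2^2+\mu^2\|x\|_2^2,\qquad T=\begin{bmatrix}T^{(1)}\\ \vdots\\ T^{(k)}\end{bmatrix},\tag{1}$$

where each *frame* $T^{(i)}$ is an $m$-by-$m$ array of $n$-by-$n$ Toeplitz matrices. Following Chan, Nagy and Plemmons [4], we call $T$ a TB$(k,m,n)$ matrix, and a BTTB$(k,m,n)$ matrix if every frame is also block-Toeplitz. The two classes have $\Theta(km^2n)$ and $\Theta(kmn)$ parameters. Up to logarithms, these are also the costs of a product with $T$ by the Fast Fourier Transform (FFT). We ask when (1) can be solved at about the same cost.

Chan, Nagy and Plemmons applied the preconditioned conjugate gradient (PCG) method with two circulant-based preconditioners. They proved that the preconditioned singular values cluster at one, apart from $O(m)$ or $O(m)+O(n)$ outliers. Their analysis keeps $k$ fixed, and it needs absolutely summable entries and a generating function without zeros. Blurs usually have very small or vanishing generating functions, and the constants then depend on $\mu$. Serra Capizzano and Tyrtyshnikov [16] later showed that multilevel circulant preconditioners cannot in general avoid a growing number of outliers.

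Two kinds of methods apply to arbitrary entries.

- *Structured direct methods.* Superfast least squares solvers exist for a bounded number of Toeplitz blocks [21, 22]. In general $T^*T$ has displacement rank $O(km)$, and the algorithm of Bostan, Jeannerod and Schost [3] takes $\tilde O((km)^{\omega-1}mn)$ operations. Hierarchical solvers in the frequency domain [12, 13, 22] use low off-diagonal ranks instead, but stacking frames increases those ranks too.
- *Row sampling.* Shi and Woodruff [17] sample rows with the help of a few fast products with $T$, and the sample can serve as a preconditioner as in [15]. The cost is linear in $k$, but the sample is unstructured and needs a dense factorization of order $mn$.

Table 1 compares these with our bounds. Throughout, $\omega\in(2,3]$ is any number such that matrices of order $r$ can be multiplied in $O(r^\omega)$ operations. One may take $\omega=2.372$ [2].

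| Class | Data | Displacement rank | Row sampling | This paper |
|---|---|---|---|---|
| TB$(k,m,n)$ | $km^2n$ | $k^{\omega-1}m^\omega n$ | $km^2n+(mn)^\omega$ | $km^2n+m^\omega n$ |
| BTTB$(k,m,n)$, $m\le n$ | $kmn$ | $k^{\omega-1}m^\omega n$ | $kmn+(mn)^\omega$ | $kmn+m^{\omega-1}n$ |

Table 1. Arithmetic operations for (1), up to logarithmic factors. Our bounds are randomized, and the hidden factors include powers of $\log(\|T\|_2/\mu)$.

For $k\ge m^{\omega-2}$ our bounds are within logarithmic factors of the cost of reading the data. This covers 1-D problems ($m=1$) with any number of frames, and $n$-by-$n$ images with at least $n^{0.372}$ frames. For $n$ frames of an $n$-by-$n$ image, the two earlier bounds are $n^{2\omega}$, while ours is $n^3$ even with classical matrix multiplication. For every $k$, and with $\omega=3$, our bounds are within logarithmic factors of, or below, the cost given in [4, Table 1] for forming the Level-1 preconditioner.

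Displacement rank alone is unlikely to give such a result. A matrix with one nonzero row has displacement rank at most two. The same bound for frames of low displacement rank would therefore solve dense problems of order $n$ in $\tilde O(n^2)$ operations.

We use the following property of exact Toeplitz structure. In a stack of scalar Toeplitz matrices, take the same unit combination of rows from every frame. The resulting $k$ rows have only logarithmic total leverage, however large $k$ is (Theorem 1). This bound is used twice: to discard most rows of a sparse frequency-domain form of $T$, and to keep the frontal matrices thin during nested dissection.

In §2 we construct the preconditioner. In §3 we prove that it gives a bounded condition number, and in §4 we count operations and obtain the main theorem. In §5 we discuss multiframe restoration and show that the leverage bound is sharp. Final comments are in §6.

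## 2 Construction of the Preconditioner

We treat both classes together, with any fixed number $d$ of Toeplitz levels. Let $n_1=\dots=n_{d-1}=\nu\le n_d=n$, where $\nu=1$ if $d=1$. Put

$$\Omega=\prod_{i=1}^d\{0,\dots,n_i-1\},\qquad S=\nu^{d-1},\qquad N=|\Omega|=Sn.$$

Given arbitrary complex $kq$-by-$q$ matrices $t(s)$ for $|s_i|<n_i$, define

$$(Tx)(s)=\sum_{s'\in\Omega}t(s-s')\,x(s'),\qquad s\in\Omega.\tag{2}$$

After permutations, TB$(k,m,n)$ is the case $d=1$, $q=m$. The class BTTB$(k,m,n)$ with $m\le n$ is the case $d=2$, $q=1$, $\nu=m$.

Let $\mu>0$ and $\|T\|_2\le\kappa\mu$ with $\kappa\ge2$. Let $0<\delta\le1/2$ be the allowed failure probability, and set

$$Q=T^*T+\mu^2I,\qquad \Lambda=\log(kqN\kappa/\delta).$$

Constants may depend on $d$ and $\omega$, and $\tilde O$ hides a power of $\Lambda$ whose exponent depends only on $d$. The symbols $C_0,\dots,C_3$ denote sufficiently large constants, chosen in that order. We write $\preceq$ for the semidefinite order. We shall build a Hermitian approximation $M$ to $Q^{-1}$.

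**Periodic extension.** Let $L_i$ be the power of two with $2n_i\le L_i<4n_i$. Put $\mathbb G=\prod_i\mathbb Z_{L_i}$ and $e(s,\xi)=\exp(2\pi\mathrm i\sum_i s_i\xi_i/L_i)$. Compute

$$F_0(\xi)=\sum_s t(s)\,\overline{e(s,\xi)},\qquad \sigma=\max_{\xi\in\mathbb G}\|F_0(\xi)\|_F .$$

Then $\|T\|_2\le\sigma\le2^dN\sqrt q\,\|T\|_2$. If $\sigma^2\le2\mu^2$, then $Q$ has condition number at most 3 and we take $M=I$. Otherwise we rescale the problem so that $\sigma=1$, and write $\lambda=\mu^2$. Thus $\lambda<1/2$ and $\log(1/\lambda)=O(\Lambda)$.

Consider the nonzero vectors $c$ with $c_i\in\{0,\ n_i,\ \min(2n_i,L_i-n_i),\ L_i-n_i\}$. There are fewer than $4^d$ of them, and the union of the translates $\Omega+c$ is $\mathbb G\setminus\Omega$. Let $F(\xi)$ be the stack of $F_0(\xi)$ and all the matrices $e(c,\xi)I_q$. It has $O(kq)$ rows, and $\|F(\xi)\|_2^2\le4^d$.

For $v:\mathbb G\to\mathbb C^q$, define the unitary transform $\mathcal F$ and the matrix $\hat Q$ by

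$$(\mathcal Fv)(s)=|\mathbb G|^{-1/2}\sum_\xi e(s,\xi)v(\xi),$$

$$v^*\hat Qv=\sum_{s\in\Omega}\Big\||\mathbb G|^{-1/2}\sum_\xi e(s,\xi)F(\xi)v(\xi)\Big\|_2^2+\lambda\|v\|_2^2.\tag{3}$$

The added rows of $F$ penalize the values of $\mathcal Fv$ outside $\Omega$. Let $E$ denote extension by zero from $\Omega$ to $\mathbb G$.

**Wave packets.** We expand the sum over $\Omega$ in (3) in vectors that are localized in frequency. They form a frame of the type in [6], with windows that shrink near the boundary as in [9]. Consider one direction, and write $n,L$ for $n_i,L_i$. Let $P$ be the least power of two with $P\ge C_0\Lambda$.

The windows are deterministic, but are easiest to define by distribution functions. Let $\zeta_j$ be $P(2^j-1)$ plus a sum of $P$ independent uniform variables on $\{0,\dots,2^j-1\}$. Let $j_0\ge0$ be the largest integer with $4P(2^{j_0}-1)\le n$. For each consecutive pair $\zeta,\zeta'$ in the list

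$$\zeta_0,\ \dots,\ \zeta_{j_0},\ n-\zeta_{j_0},\ \dots,\ n-\zeta_0,\tag{4}$$

define the window $w(s)=\Pr(\zeta\le s)-\Pr(\zeta'\le s)$. Let $j$ be the smaller subscript in the pair, and put $h=2^j$ and $\ell=8Ph$. The window gives $\ell$ *packets*

$$y(s)=\ell^{-1/2}w(s)e^{-2\pi\mathrm irs/\ell},\qquad 0\le r<\ell .$$

The transform, *scale* and *arc* of such a packet are

$$\hat y(\xi)=L^{-1/2}\sum_sy(s)e^{2\pi\mathrm is\xi/L},\qquad \beta(y)=\frac Lh,\qquad J(y)=\Big\{\xi\in\mathbb Z_L:\operatorname{dist}\Big(\frac\xi L-\frac r\ell,\mathbb Z\Big)<\frac1h\Big\}.$$

A *tile* $\tau=(y_1,\dots,y_d)$ consists of one packet in each direction. With $\beta_i=\beta(y_i)$, put

$$\hat y_\tau(\xi)=\prod_i\hat y_i(\xi_i),\qquad J_\tau=\prod_iJ(y_i),\qquad a(\tau)=\frac{\beta_1\cdots\beta_d}{\max_i\beta_i}.$$

Let $A^\circ_\tau$ be the block row $[\hat y_\tau(\xi)F(\xi)]_{\xi\in\mathbb G}$. Obtain $A_\tau$ from it by setting to zero the blocks with $\xi\notin J_\tau$. Stacking over all tiles gives $A^\circ$ and the sparse matrix $A$.

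**Reduction of the rows.** A *sketch of size $r$* on $\mathbb C^K$ is the identity if $r\ge K$. Otherwise it is the subsampled randomized Hadamard transform [1, 19]. This pads with zeros to the next power of two $\bar K$, multiplies by independent random signs, and applies the orthogonal Walsh–Hadamard matrix. It then selects $r$ coordinates uniformly with replacement and multiplies them by $(\bar K/r)^{1/2}$. All sketches below are independent.

For each tile take a sketch $\Pi_\tau$ of size $\lceil C_1q\,a(\tau)\Lambda^3\rceil$, and let $B$ be the stack of the matrices $\Pi_\tau A_\tau$. We call $J_\tau$ the *box* of every row of $A$ or $B$ that comes from $\tau$. Since

$$(B^*B+\lambda I)^{-1}=\lambda^{-1}(I-B^*D_0^{-1}B),\qquad D_0=BB^*+\lambda I,\tag{5}$$

it remains to factor $D_0$ approximately.

**Elimination.** We use nested dissection [7] on the frequency grid. Alternating elimination with random compression is an idea from the sparsified Cholesky method for Laplacians [11]; see also [8] for deterministic compression in least squares.

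Let $j_*=\log_2L_d$. For $0\le j\le j_*$, partition $\mathbb G$ into dyadic *cells* $X=\prod_iX_i$ of level $j$, with $|X_i|=\min(2^j,L_i)$. Put $a_j=|X|/2^j$. The *children* of $X$ are the cells of level $j-1$ inside it.

Let $\partial X$ be the set of rows whose box meets $X$ but is not contained in $X$. For $j\ge1$, let $\mathcal I(X)$ be the set of rows whose box is contained in $X$ but in none of its children. Then $\mathcal I(X)\cup\partial X$ is the union of the sets $\partial X'$ over the children $X'$.

Let $\mathcal R_j$ be the union of the sets $\partial X$ at level $j$. Every box has more than one point (Lemma 2), so $\mathcal R_0$ contains all rows. The set $\mathcal R_{j_*}$ is empty. A subscript $X$ on $A$ or $B$ selects the columns with $\xi\in X$. Matrices are extended by zero rows when needed.

**Algorithm 1. Approximate factorization of $D_0$.**

> For each cell $X$ of level 0, let $Y_X$ consist of the rows $\partial X$ of $B_X$.
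>
> For $j=1,\dots,j_*$ and each cell $X$ of level $j$:
>
> 1. Place the matrices $Y_{X'}$ of the children side by side. Let $U_X$ be the rows $\mathcal I(X)$ of the result, and $V_X$ the rows $\partial X$.
> 2. Compute $(\lambda I+U_XU_X^*)^{-1}$ and the Cholesky factorization $I+\lambda^{-1}U_X^*U_X=R_X^*R_X$.
> 3. Set $Z_X=V_XR_X^{-1}$.
> 4. Set $Y_X=Z_X\Pi_X^*$, where $\Pi_X$ is a sketch of size $\lceil C_2q\,a_j\Lambda^7\rceil$.

On the index set $\mathcal R_j$ define

$$D_j=\lambda I+\sum_XY_XY_X^*,\qquad \Sigma_j=\lambda I+\sum_XZ_XZ_X^*,$$

with sums over the cells of level $j$. A row in $\mathcal I(X)$ meets no other cell of that level. Hence the principal submatrix of $D_{j-1}$ on $\mathcal R_{j-1}\setminus\mathcal R_j$ is block diagonal, with blocks $\lambda I+U_XU_X^*$. The identity

$$I-U^*(\lambda I+UU^*)^{-1}U=(I+\lambda^{-1}U^*U)^{-1}\tag{6}$$

then shows that $\Sigma_j$ is the Schur complement of $D_{j-1}$ on $\mathcal R_j$.

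Starting from the empty matrix $\tilde D_{j_*}$, let $\tilde D_{j-1}$ be the matrix obtained by replacing $\Sigma_j$ with $\tilde D_j$ in the block $LDL^*$ factorization of $D_{j-1}$. Systems with $\tilde D_0$ are solved by block substitution, using $U_X$, $V_X$ and the inverses from step 2. In view of (5), our preconditioner is

$$M=\lambda^{-1}E^*\mathcal F\,(I-B^*\Psi B)\,\mathcal F^*E,\qquad \Psi=\sum_{i=0}^{\lceil C_3\Lambda\rceil-1}(I-\tilde D_0^{-1}D_0)^i\tilde D_0^{-1}.\tag{7}$$

It is applied in this factored form.

## 3 Convergence Analysis

For a matrix $W$ and a set $\mathcal S$ of its rows, forming the submatrix $W_{\mathcal S}$, define the *leverage*

$$\operatorname{lev}(\mathcal S;W)=\|W_{\mathcal S}(W^*W+\lambda I)^{-1/2}\|_F^2 .$$

Leverage is additive over rows. It does not decrease when rows outside $\mathcal S$ are deleted, and zero columns do not affect it.

### 3.1 Leverage in Block Toeplitz Matrices

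We use two published facts. Let $\gamma_0,\gamma_1,\dots$ be a finitely supported sequence in a finite-dimensional Hilbert space. Let $(\Gamma y)_j=\sum_s\gamma_{j+s}y_s$ be the Hankel operator acting on *scalar* sequences $y\in\ell^2$. Integrals are over the unit circle, with normalized measure.

- **(H1)** $\|\Gamma\|\le2\sqrt e\,\sup_{|a|<1}\|\Gamma k_a\|$, where $k_a=((1-|a|^2)^{1/2}\bar a^s)_{s\ge0}$. This is Bonsall's theorem in the vector-valued form of Treil [18, Theorem 1.1].
- **(H2)** There is a vector function $\varphi$ with $\|\varphi(z)\|\le\|\Gamma\|$ almost everywhere and $\int z^j\varphi(z)=\gamma_j$ for all $j\ge0$. This is the Nehari–Page theorem [14].

The next proof combines these with the Blaschke-factor identity of displacement theory [10] and with a determinant bound for leverage, as used in online row sampling [5].

**Lemma 1.** *Let $H=(h(s+j))_{s,j=0}^{D-1}$ have $K$-by-$p$ blocks, with $h(j)=0$ for $j\ge D$. Let $H_s$ be its block rows, with $H_s=0$ for $s\ge D$. Let $\lambda'>0$ and $Q_H=H^*H+\lambda'I$. Then every matrix polynomial $Y(z)=\sum_sY_sz^s$ with $K$ columns satisfies*

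$$\Big\|\sum_sY_sH_sQ_H^{-1/2}\Big\|_F^2\le4e\,p\log\Big(1+\frac{\|H\|_2^2}{\lambda'}\Big)\int\|Y(z)\|_2^2 .$$

**Proof:** Put $\Lambda_0=p\log(1+\|H\|_2^2/\lambda')$ and $G=H^*H$. Let $Z$ be the nilpotent block down-shift. Then $H_s=H_0Z^s$ and $G-Z^*GZ=H_0^*H_0$. Also, $I-Z^*Z$ is a projection of rank $p$.

For $|a|<1$ put

$$\Theta=(Z-aI)(I-\bar aZ)^{-1},\qquad K_a=(1-|a|^2)^{1/2}(I-\bar aZ)^{-1}.$$

Expanding the products shows that, for every Hermitian $W$,

$$W-\Theta^*W\Theta=K_a^*(W-Z^*WZ)K_a .$$

Taking $W=I$ shows that $I-\Theta^*\Theta$ is positive semidefinite of rank $p$. So is $I-\Theta\Theta^*$, since $\Theta$ is square. Taking $W=G$ gives $G-\Theta^*G\Theta=R^*R$, where $R=H_0K_a$. Therefore

$$\det(Q_H-R^*R)=\det(\lambda'I+\Theta^*G\Theta)=\det Q',\qquad Q'=\lambda'I+G^{1/2}\Theta\Theta^*G^{1/2}.$$

The difference $Q_H-Q'$ has rank at most $p$, and $Q'\succeq\lambda'I$. Thus $Q_H^{-1}Q'$ has at most $p$ eigenvalues different from one, and each is at least $\lambda'/(\lambda'+\|H\|_2^2)$. Using $1-x\le e^{-x}$, we obtain

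$$e^{-\Lambda_0}\le\det(I-Q_H^{-1/2}R^*RQ_H^{-1/2})\le\exp\big(-\|RQ_H^{-1/2}\|_F^2\big).\tag{8}$$

Next, $Z^*Q_HZ\preceq Q_H$, so $\tilde Z=Q_H^{1/2}ZQ_H^{-1/2}$ is a nilpotent contraction. With $\Delta=(I-\tilde Z\tilde Z^*)^{1/2}$, a telescoping sum gives $\sum_j\tilde Z^j\Delta^2\tilde Z^{*j}=I$. Put $\gamma_j=H_0Q_H^{-1/2}\tilde Z^j\Delta$. Since $H_sQ_H^{-1/2}=H_0Q_H^{-1/2}\tilde Z^s$, we have

$$\Big\|\sum_sY_sH_sQ_H^{-1/2}\Big\|_F^2=\sum_{j\ge0}\Big\|\sum_sY_s\gamma_{j+s}\Big\|_F^2.\tag{9}$$

Regard the $\gamma_j$ as vectors in the Hilbert space of matrices with the Frobenius norm. For $Y_s=(k_a)_sI$, equation (9) reads $\|RQ_H^{-1/2}\|_F=\|\Gamma k_a\|$. By (8) and (H1), $\|\Gamma\|^2\le4e\Lambda_0$.

Take $\varphi$ from (H2). The inner sum on the right of (9) equals $\int z^jY(z)\varphi(z)$. By Bessel's inequality, (9) is at most $\int\|Y\varphi\|_F^2\le4e\Lambda_0\int\|Y\|_2^2$. □

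Lemma 1 treats rows that are cut off at one end only. We pass to finite Toeplitz matrices by damping the other end.

**Theorem 1.** *Let $W$ be block Toeplitz, with $n$ block rows $W_0,\dots,W_{n-1}$, with $L\le4n$ block columns, and with blocks of size $K$-by-$p$. Suppose $\lambda>0$ and $\|W\|_2^2\le\chi\lambda$, where $\chi\ge2$. Then for every $y\in\mathbb C^n$,*

$$\Big\|\sum_sy_sW_s\,(W^*W+\lambda I)^{-1/2}\Big\|_F^2\le C\,p\log(n\chi)\,\|y\|_2^2,$$

*where $C$ is an absolute constant. In particular, the bound does not depend on $K$.*

**Proof:** Scale so that $\lambda=1/\chi$ and $\|W\|_2\le1$, and put $Q_W=W^*W+\lambda I$. Reversing both the block rows and the block columns preserves the Toeplitz form. By splitting $y$ into two halves, we may therefore assume that $y_s=0$ for $s>(n-1)/2$.

Now reverse only the block columns, so that $W_sx=\sum_{j<L}c(s+j)x_j$ with $\|c(i)\|_2\le1$. Set $c(i)=0$ for $i>n+L-2$, and define $W_s$ by the same formula for all $s\ge0$. Fewer than $L$ of the added block rows are nonzero, and each has $\|W_s\|_2^2\le L$.

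Put

$$\theta=n^{-1}\log(nL^2/\lambda),\qquad\rho=e^{-\theta},\qquad w=\lceil1/\theta\rceil .$$

For each integer $g\ge0$ with $gw\le(n-1)/2$, let $h^{(g)}(i)=\rho^ic(gw+i)$. Stack these at most $n$ matrices to form $h(i)$. We apply Lemma 1 with $D=n+L$ and $\lambda'=\lambda\rho^{2L}$. Since $\|H\|_2^2\le nD^2$ and $\rho^{-2L}\le(nL^2/\lambda)^8$, the logarithm in that lemma is $O(\log(n\chi))$.

Define $(Vx)_j=\rho^{-j}x_j$ for $j<L$, and $(Vx)_j=0$ for $L\le j<D$. The part of $H_s$ belonging to $g$ satisfies

$$H_s^{(g)}V=\rho^sW_{gw+s}.\tag{10}$$

Thus $V^*H^*HV$ is a weighted sum of the matrices $W_s^*W_s$. For $s<n$ the weight is at most $1/(1-\rho^{2w})\le2$. For $s\ge n$ it is at most $n\rho^n$, so these terms together contribute at most $nL^2\rho^nI=\lambda I$. Also $\lambda'V^*V\preceq\lambda I$. Hence $V^*Q_HV\preceq2Q_W$, that is,

$$\|Q_H^{1/2}VQ_W^{-1/2}\|_2^2\le2.\tag{11}$$

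Let $y^{(g)}(z)=\sum_{s<w}\rho^{-s}y_{gw+s}z^s$ and $Y(z)=[\,y^{(0)}(z)I_K,\ y^{(1)}(z)I_K,\ \dots]$. Because $\rho^{-s}\le e$ for $s<w$, we have $\int\|Y\|_2^2\le e^2\|y\|_2^2$. By (10), $\sum_sy_sW_s=\sum_sY_sH_sV$. Lemma 1 and (11) now give the result. □

### 3.2 Tiles and Cells

**Lemma 2.** *In each direction there are $O(n+P)$ packets. They are supported in $\{0,\dots,n-1\}$, have norm at most one, and satisfy:*

*(a) $\frac12I\preceq\sum_yyy^*\preceq I$, and this sum is diagonal;*

*(b) $|\hat y(\xi)|\le1$ for all $\xi$, and $|\hat y(\xi)|\le2^{-P}$ for $\xi\notin J(y)$;*

*(c) $2\le\beta(y)\le|J(y)|\le2\beta(y)$, and an arc of $b$ points meets $J(y)$ for $O(P(1+b/\beta))$ packets of scale $\beta$.*

**Proof:** We have $P(2^j-1)\le\zeta_j\le2P(2^j-1)$, so the ranges of the variables in (4) are ordered. The windows are therefore nonnegative, and at most two are nonzero at any point. Their sum telescopes to the indicator of $\{0,\dots,n-1\}$.

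Each window is supported in an interval of at most $\ell$ integers. For the middle window this follows from the maximality of $j_0$. Hence $\|y\|_2\le1$, and summing $yy^*$ over the packets of one window gives $\operatorname{diag}(w^2)$. This proves (a). The values of $\ell$ sum to $O(P2^{j_0})=O(n+P)$.

The first bound in (b) is the Cauchy–Schwarz inequality. For the second, let $z=e^{2\pi\mathrm i\theta}$ with $\operatorname{dist}(\theta,\mathbb Z)\ge1/h$. Then

$$\sum_sw(s)z^s=\frac{\mathbb Ez^\zeta-\mathbb Ez^{\zeta'}}{1-z}.$$

Each expectation has modulus at most $(h|\sin\pi\theta|)^{-P}\le2^{-P}$, and $|1-z|\ge4/h$. Since $h\le n$ and $h\le\ell$, division by $\sqrt{L\ell}$ gives (b).

For (c), note that $\beta=L/h\ge2$ is an integer. If $h=1$ then $|J(y)|=L=\beta$. Otherwise $|J(y)|$ is $2\beta-1$ or $2\beta$. At most two windows have scale $\beta$, and the centers of the arcs of each are spaced $\beta/(8P)$ apart. □

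**Lemma 3.** *We have $\|A-A^\circ\|_F\le\sqrt\lambda/10$, and*

$$Q^{-1}\preceq E^*\mathcal F\hat Q^{-1}\mathcal F^*E\preceq2Q^{-1},\qquad 0.81\cdot2^{-d}\hat Q\preceq A^*A+\lambda I\preceq1.21\,\hat Q.\tag{12}$$

**Proof:** There are $O(NP^d)$ tiles. By Lemma 2(b), $\|A-A^\circ\|_F^2=O(qN^2P^d4^{-P})$, which is at most $\lambda/100$ when $C_0$ is large. The triangle inequality then gives

$$0.81\,(A^{\circ*}A^\circ+\lambda I)\preceq A^*A+\lambda I\preceq1.21\,(A^{\circ*}A^\circ+\lambda I).\tag{13}$$

By Lemma 2(a), $A^{\circ*}A^\circ+\lambda I$ lies between $2^{-d}\hat Q$ and $\hat Q$. This proves the second part of (12).

For the first part, write $\mathcal Fv=Ex+z$, where $z$ vanishes on $\Omega$. If $z=0$, then $v^*\hat Qv=x^*Qx$. In general, let $z'$ be the restriction to $\Omega$ of the periodic convolution $t*z$. Since $\sigma=1$, we have $\|z'\|_2\le\|z\|_2$. Hence

$$v^*\hat Qv\ge\|Tx+z'\|_2^2+\|z\|_2^2+\lambda\|x\|_2^2\ge\tfrac12x^*Qx .$$

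So the Schur complement of $\mathcal F\hat Q\mathcal F^*$ on $\Omega$ lies between $Q/2$ and $Q$. Its inverse is $E^*\mathcal F\hat Q^{-1}\mathcal F^*E$. □

The next lemma explains the sketch sizes in §2. Neither of its bounds grows with $k$, except through $\Lambda$.

**Lemma 4.** *For every tile $\tau$ and every cell $X$ of level $j$,*

$$\operatorname{lev}(\tau;A)=O(q\,a(\tau)\Lambda),\qquad\operatorname{lev}(\partial X;A_X)=O(q\,a_j\Lambda^3).$$

**Proof:** Fix a direction $i$. Write tiles as $(y,\eta)$, where $y$ is the packet in direction $i$ and $\eta$ lists the others. Similarly write $\xi=(\xi_i,\xi')$. Let $\mathcal T$ be any set of lists $\eta$, and let $X=X_i\times X'$ be any box. Denote by $A(\mathcal T,X)$ the submatrix formed by the tiles with $\eta\in\mathcal T$ and the columns in $X$. We claim that for each fixed packet $y$,

$$\operatorname{lev}(\{y\}\times\mathcal T;\ A(\mathcal T,X))=O(q|X'|\Lambda).\tag{14}$$

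Consider $A^\circ$ first. For $\xi_i\in X_i$, let $\Phi(\xi_i)$ be the block matrix $[\hat y_\eta(\xi')F(\xi_i,\xi')]$, with block rows $\eta\in\mathcal T$ and block columns $\xi'\in X'$. For $\xi_i\notin X_i$ let $\Phi(\xi_i)=0$. Define

$$W_s=L_i^{-1/2}\big[e^{2\pi\mathrm is\xi_i/L_i}\Phi(\xi_i)\big]_{\xi_i\in\mathbb Z_{L_i}},\qquad0\le s<n_i .$$

A unitary Fourier transform of the block columns turns $W$ into a block Toeplitz matrix. It has $n_i$ block rows, $L_i<4n_i$ block columns, and $p=q|X'|$.

Apart from zero columns, the rows of $A^\circ(\mathcal T,X)$ with packet $y$ are $\sum_sy(s)W_s$. By Lemma 2(a), the Gram matrix of $A^\circ(\mathcal T,X)$ lies between $\frac12W^*W$ and $W^*W$. In particular $\|W\|_2^2\le2\|A^\circ\|_2^2\le2\cdot4^d$. Theorem 1 now gives (14) for $A^\circ$.

The bound $\|A-A^\circ\|_F\le\sqrt\lambda/10$, and hence (13), also holds for corresponding submatrices. A set of rows with leverage $l$ in $A^\circ(\mathcal T,X)$ therefore has leverage at most $(2l+0.02)/0.81$ in $A(\mathcal T,X)$. This proves (14).

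For a tile $\tau=(y,\eta)$, choose $i$ so that $\beta_i$ is largest. Take $\mathcal T=\{\eta\}$, $X_i=\mathbb Z_{L_i}$ and $X'=\prod_{l\ne i}J(y_l)$. The rows of $A$ with this $\eta$ vanish outside $X$, and deleting the other rows cannot decrease leverage. Since $|X'|\le2^{d-1}a(\tau)$, the first bound follows.

Now let $X$ be a cell of level $j$. If the rows of $\tau$ are in $\partial X$, then for some $i$ the arc $J(y_i)$ meets both $X_i$ and its complement. So $|X_i|=2^j$, and $J(y_i)$ contains an endpoint of $X_i$. By Lemma 2(c) there are $O(\Lambda^2)$ such pairs $(i,y_i)$. Apply (14) to each, with $\mathcal T$ the set of all lists and $|X'|=a_j$, and add the bounds. □

### 3.3 The Sketches

We use two inequalities of Tropp [20, Theorems 1.5 and 1.4].

- **(T1)** Let $B_j$ be fixed $d_1$-by-$d_2$ matrices and $\epsilon_j$ independent random signs. If $\|\sum B_jB_j^*\|_2\le v$ and $\|\sum B_j^*B_j\|_2\le v$, then $\Pr(\|\sum\epsilon_jB_j\|_2\ge u)\le(d_1+d_2)e^{-u^2/(2v)}$.
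- **(T2)** Let $W_j$ be independent Hermitian matrices of order $d_1$, with $0\preceq W_j\preceq RI$ and $\sum\mathbb EW_j\preceq I$. Then $\Pr(\|\sum(W_j-\mathbb EW_j)\|_2\ge\varepsilon)\le2d_1e^{-\varepsilon^2/(3R)}$ for $0<\varepsilon\le1$.

The following is a block form of the usual analysis of the Hadamard sketch [19].

**Lemma 5.** *Let $0<\varepsilon,\delta'\le1/2$, and let $\mathcal D$ bound the total number of rows and columns of the matrices below. Put $r_0=C\varepsilon^{-2}\log^2(\mathcal D/\delta')$, with $C$ a large absolute constant. Each of the following holds with probability at least $1-\delta'$.*

*(a) Let the fixed matrices $U_{\tau j}$, of equal shape for each $\tau$, satisfy $\sum_{\tau,j}U_{\tau j}^*U_{\tau j}\preceq I$ and $\|\sum_jU_{\tau j}U_{\tau j}^*\|_2\le l_\tau$, where $l_\tau\ge1$. Let $\Pi_\tau$ be independent sketches of size at least $l_\tau r_0$, and put $\tilde U_{\tau i}=\sum_j(\Pi_\tau)_{ij}U_{\tau j}$. Then*

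$$\Big\|\sum\tilde U_{\tau i}^*\tilde U_{\tau i}-\sum U_{\tau j}^*U_{\tau j}\Big\|_2\le\varepsilon .$$

*(b) For a fixed matrix $V$ and a sketch $\Pi$ of size at least $r_0$, $\|\Pi V\|_F^2\le(1+\varepsilon)\|V\|_F^2$.*

**Proof:** Identity sketches cause no error, so we omit them. In (a), the signs and the Hadamard matrix preserve each sum $\sum_jU_{\tau j}^*U_{\tau j}$. Every transformed block is a series as in (T1), with $v=l_\tau/\bar K_\tau$. With probability at least $1-\delta'/2$, all transformed blocks therefore have squared norm $O(l_\tau\log(\mathcal D/\delta')/\bar K_\tau)$.

Condition on such signs. The matrices $\tilde U_{\tau i}^*\tilde U_{\tau i}$ are independent, their sum has the required mean, and each has norm $O(\log(\mathcal D/\delta')/r_0)$. Now (T2) proves (a).

For (b), apply the first step to the rows of $V/\|V\|_F$, with $l_\tau=1$. Then apply (T2), with $d_1=1$, to the squared norms of the sampled rows. □

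We shall apply Lemma 5 a number of times polynomial in $kqN\Lambda$, to matrices of polynomial size. We choose $\delta'$ so that the failure probabilities sum to at most $\delta$. Then $\log(\mathcal D/\delta')=O(\Lambda)$.

**Lemma 6.** *With probability at least $1-\delta$,*

$$\tfrac12(A^*A+\lambda I)\preceq B^*B+\lambda I\preceq\tfrac32(A^*A+\lambda I),\qquad\tfrac34D_0\preceq\tilde D_0\preceq\tfrac43D_0.\tag{15}$$

**Proof:** Apply Lemma 5(a), with $\varepsilon=1/2$, to the rows of the matrices $A_\tau(A^*A+\lambda I)^{-1/2}$. By Lemma 4 the sketches $\Pi_\tau$ are large enough. This gives the first part of (15), which also holds for principal submatrices.

Next apply Lemma 5(b), for every tile $\tau$ and cell $X$, to the rows $\tau$ of $A_X(A_X^*A_X+\lambda I)^{-1/2}$. For each cell of level $j$ we obtain

$$\operatorname{lev}(\partial X;B_X)\le3\operatorname{lev}(\partial X;A_X)=O(q\,a_j\Lambda^3).\tag{16}$$

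We must show that this bound survives the compressions made inside $X$. From now on let $\varepsilon=1/(4j_*)$. Fix a cell $X$ of level $j\ge1$. For a positive semidefinite matrix $W$ whose index set contains $\partial X$, put

$$g(W)=\sum_{r\in\partial X}\big(1-\lambda[(W+\lambda I)^{-1}]_{rr}\big).$$

Matrix inversion is operator convex, so $g$ is concave. Its gradient is positive semidefinite, and $g(0)=0$.

For $i\le j$, let $W_i=\sum Y_{X'}Y_{X'}^*$, and for $1\le i\le j$, let $W_i'=\sum Z_{X'}Z_{X'}^*$. The sums run over the cells $X'\subseteq X$ of level $i$, and the index set is $\mathcal R_i$. Then

$$g(W_0)=\operatorname{lev}(\partial X;B_X),\qquad g(W_j')=\operatorname{tr}\big(Z_X^*(Z_XZ_X^*+\lambda I)^{-1}Z_X\big).$$

By (6), $W_i'+\lambda I$ is the Schur complement of $W_{i-1}+\lambda I$ on $\mathcal R_i\supseteq\partial X$. The inverse of a Schur complement is a principal submatrix of the inverse. Hence $g(W_i')=g(W_{i-1})$.

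For $1\le i<j$, let $G$ be the gradient of $g$ at $W_i'$. Concavity and $g(0)=0$ give $\operatorname{tr}(GW_i')\le g(W_i')$. The matrix $G$ is determined before the sketches of level $i$ are drawn. So Lemma 5(b) applies to each $Z_{X'}^*G^{1/2}$, and gives $\operatorname{tr}(GW_i)\le(1+\varepsilon)\operatorname{tr}(GW_i')$. By concavity again,

$$g(W_i)\le g(W_i')+\operatorname{tr}\big(G(W_i-W_i')\big)\le(1+\varepsilon)\,g(W_i').$$

We have $(1+\varepsilon)^{j_*}\le4/3$ and $\Sigma_j\succeq Z_XZ_X^*+\lambda I$. With (16), it follows that

$$\|Z_X^*\Sigma_j^{-1/2}\|_F^2\le g(W_j')\le\tfrac43\,g(W_0)=O(q\,a_j\Lambda^3).$$

This event depends only on sketches drawn before level $j$. Condition on those sketches, and apply Lemma 5(a) to the rows of $Z_X^*\Sigma_j^{-1/2}$ for all cells of level $j$. Here $r_0=O(\Lambda^4)$, so the sketches $\Pi_X$ are large enough. We get

$$(1-\varepsilon)\Sigma_j\preceq D_j\preceq(1+\varepsilon)\Sigma_j .$$

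The matrices $D_{j-1}$ and $\tilde D_{j-1}$ have the same triangular factor and the same pivot block. Downward induction on $j$ gives $(1-\varepsilon)^{j_*}D_0\preceq\tilde D_0\preceq(1+\varepsilon)^{j_*}D_0$, which implies the second part of (15). □

**Theorem 2.** *For every $T$ of the form (2) and every $\mu>0$, with probability at least $1-\delta$ the matrix $M$ is Hermitian positive definite and*

$$\lambda_{\max}(MQ)/\lambda_{\min}(MQ)\le27\cdot2^d .$$

**Proof:** The case $M=I$ was settled in §2. Otherwise assume (15). The matrix $\Psi$ is Hermitian, and

$$I-D_0^{1/2}\Psi D_0^{1/2}=\big(I-D_0^{1/2}\tilde D_0^{-1}D_0^{1/2}\big)^{\lceil C_3\Lambda\rceil}$$

has norm at most $3^{-C_3\Lambda}$. Since $\|D_0^{-1/2}B\|_2\le1$, identity (5) gives

$$\big\|\lambda^{-1}(I-B^*\Psi B)-(B^*B+\lambda I)^{-1}\big\|_2\le\lambda^{-1}3^{-C_3\Lambda}.$$

By (12) and (15), $\|B^*B+\lambda I\|_2=O(1)$. For large $C_3$, the matrix $\lambda^{-1}(I-B^*\Psi B)$ therefore lies between $\frac12$ and $\frac32$ times $(B^*B+\lambda I)^{-1}$. Combining this with (15) and (12), the ratio of the extreme eigenvalues is at most $3\cdot3\cdot(1.21/0.81)\cdot2^d\cdot2<27\cdot2^d$. □

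## 4 Operation Counts

We count exact operations on complex numbers, including square roots, and take roots of unity and random bits as available. Cholesky factorization and inversion of a positive definite matrix of order $r$ cost $O(r^\omega)$ by block recursion.

**Lemma 7.** *Let $X$ be a cell of level $j<j_*$, and put $b=2^j$. In $B$, the set $\partial X$ has $\tilde O(f_j)$ rows, where*

$$f_j=\begin{cases}q\,a_j,&d=1\ \text{ or }\ b\ge L_1,\\[2pt] q\displaystyle\max_{0\le h<d}b^{\,d-1-h}\min(k,\nu^h),&\text{otherwise.}\end{cases}$$

*Only $\tilde O(qa_j)$ of these rows have their box inside the parent of $X$.*

**Proof:** A tile contributes $\tilde O(q\min(k,a(\tau)))$ rows to $B$. As in Lemma 4, every tile counted has a direction $i$ in which $|X_i|=b<L_i$ and $J(y_i)$ contains an endpoint of $X_i$. Fix $i$ and the scales $\beta_1,\dots,\beta_d$; there are $\tilde O(1)$ choices. By Lemma 2(c), the number of such tiles is

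$$\tilde O\Big(\prod_{l\ne i}\big(1+|X_l|/\beta_l\big)\Big).$$

Since $a(\tau)\le\prod_{l\ne i}\beta_l$, they contribute $\tilde O\big(q\prod_{l\ne i}(\beta_l+|X_l|)\big)$ rows.

This is $\tilde O(qa_j)$ if $\beta_l\le2|X_l|$ for all $l\ne i$. That condition holds when the box lies in the parent of $X$. It also holds when $d=1$ or $b\ge L_1$, because then $i=d$ and $X_l=\mathbb Z_{L_l}$ for $l\ne i$.

In the remaining case $X$ is a cube of side $b$. Let $\mathcal J=\{l\ne i:\beta_l\le b\}$ and $h=d-1-|\mathcal J|$. At most one of the $h+1$ scales outside $\mathcal J$ exceeds $4\nu$, so $a(\tau)\le(4\nu)^h\prod_{l\in\mathcal J}\beta_l$. There are $\tilde O(\prod_{l\in\mathcal J}b/\beta_l)$ tiles, and hence $\tilde O(q\,b^{d-1-h}\min(k,\nu^h))$ rows. □

We can now prove the main theorem.

**Theorem 3.** *Let $T$ have the form (2), with $d$ fixed and $n_1=\dots=n_{d-1}=\nu\le n_d=n$. Let $\mu>0$ and $\|T\|_2\le\kappa\mu$ with $\kappa\ge2$. Then $M$ can be constructed, and applied to a vector, in $\tilde O(\mathcal W)$ operations, where*

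$$\mathcal W=kq^2N+q^\omega N\min(k,S)+\frac n\nu\,(qS)^\omega .$$

*With probability at least $1-\delta$ the following holds for all $b$ and all $0<\epsilon\le1/2$. If $x_*$ solves (1), then $O(\log(1/\epsilon))$ PCG steps from $x=0$ give*

$$\|Q^{1/2}(x-x_*)\|_2\le\epsilon\,\|Q^{1/2}x_*\|_2,$$

*at a total cost of $\tilde O(\mathcal W\log(1/\epsilon))$ operations.*

**Proof:** The matrices $F(\xi)$ are found by FFTs in $\tilde O(kq^2N)$ operations. The windows are found by running sums. One FFT of length $\max(L,\ell)$ per window gives the values $\hat y(\xi)$ for all its packets.

By Lemma 2(c), each frequency lies in $\tilde O(1)$ boxes. So $A$ has $\tilde O(kq^2N)$ stored entries, and fast Hadamard transforms produce $B$ within the same bound.

Consider Algorithm 1 at a cell whose children have level $j$, and put $b=2^j$. By Lemma 7 and the choice of sketch sizes, $U_X$ has $\tilde O(qa_j)$ rows and columns, and $V_X$ has $\tilde O(f_j)$ rows. Note that $f_j\ge qa_j$. Cutting $V_X$ into square blocks, we see that steps 1–4 cost $\tilde O(f_j(qa_j)^{\omega-1})$. There are $O(N/(a_jb))$ such cells.

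If $d=1$ or $b\ge L_1$, then $a_j=\Theta(S)$ and $b\ge\nu$. The level costs $\tilde O((n/b)(qS)^\omega)$, which is within the last term of $\mathcal W$.

Otherwise $a_j=b^{d-1}$, and the level costs

$$\tilde O\Big(q^\omega N\max_{0\le h<d}\ \min(k,\nu^h)\,b^{(d-1)(\omega-1)-1-h}\Big).$$

For fixed $h$ the expression is a power of $b$. On $1\le b\le4\nu$ it is therefore largest at an endpoint. At $b=1$ it is at most $q^\omega N\min(k,S)$. At $b=4\nu$ it is $O(q^\omega NS^{\omega-1}/\nu)=O((n/\nu)(qS)^\omega)$. There are $O(\Lambda)$ levels, so the construction costs $\tilde O(\mathcal W)$.

Applying (7) takes FFTs, $O(\Lambda)$ products with $B$ and $B^*$, and $O(\Lambda)$ solves with $\tilde D_0$. Each solve uses every stored entry a bounded number of times. Products with $T$ and $T^*$ cost $\tilde O(kq^2N)$. The number of steps follows from Theorem 2 and the standard error bound for PCG applied to $Qx=T^*b$. □

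**Corollary 1.** *With the accuracy and probability of Theorem 3, problem (1) with $\mu>0$ can be solved in $\tilde O(\mathcal W\log(1/\epsilon))$ operations, with $\mathcal W$ as in Table 2. The same holds for $\min\|b-Tx\|_2$, with the error measured by $\|T(x-x_*)\|_2$, if a lower bound $\mu>0$ for the smallest singular value of $T$ is given.*

| Class | $\mathcal W$ | Nearly linear in the data when |
|---|---|---|
| $k$ Toeplitz frames of order $n$ | $kn$ | always |
| TB$(k,m,n)$ | $km^2n+m^\omega n$ | $k\ge m^{\omega-2}$ |
| BTTB$(k,m,n)$, $m\le n$ | $kmn+m^{\omega-1}n$ | $k\ge m^{\omega-2}$ |
| $k$ scalar $d$-level frames of order $n^d$, $d\ge2$ | $kn^d+n^{(d-1)\omega}$ | $k\ge n^{(d-1)\omega-d}$ |

Table 2. Special cases of Theorem 3.

**Proof:** Substitute the parameters into Theorem 3. In the unregularized case $T^*T\preceq Q\preceq2T^*T$, so $M$ also preconditions $T^*T$. □

## 5 Multiframe Restoration

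In multiframe restoration one records $g_i=H_if+\eta_i$ for $i=1,\dots,k$, where the $H_i$ are known spatially invariant blurs and the $\eta_i$ are noise. For $n$-by-$n$ images with zero boundary conditions, Corollary 1 gives the Tikhonov solution in $\tilde O((kn^2+n^\omega)\log(1/\epsilon))$ operations. The point spread functions may be nonsymmetric and as wide as the image, and their transforms may have common zeros.

The same bound holds whenever $q$ is bounded. This includes color images, and superresolution by a fixed integer factor, where the components of $x(s)$ are the subpixels of pixel $s$. Toeplitz regularization operators, used in addition to $\mu I$, can be appended as further frames as in [4, §5].

For one Toeplitz level, Theorem 1 also shows that the block rows can be mixed into a few without losing the Toeplitz structure.

**Corollary 2.** *Let $T$ be TB$(k,m,n)$ and $0<\varepsilon\le1/2$. Let $\Pi$ be a sketch on $\mathbb C^{km}$ of size $\lceil C\varepsilon^{-2}m\Lambda^3\rceil$, with $C$ a large absolute constant. Then $\tilde T=(\Pi\otimes I_n)T$ has Toeplitz blocks, and with probability at least $1-\delta$,*

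$$(1-\varepsilon)Q\preceq\tilde T^*\tilde T+\mu^2I\preceq(1+\varepsilon)Q.\tag{17}$$

**Proof:** Let $U_j$ be the $j$th group of $n$ rows of $TQ^{-1/2}$. Theorem 1, with $p=m$, says that $\sum_j\|y^TU_j\|_2^2=O(m\Lambda)\|y\|_2^2$ for all $y$. Thus $\|\sum_jU_jU_j^*\|_2=O(m\Lambda)$, and Lemma 5(a) applies. □

Two examples show the limits of these results. In both we reverse the order of the unknowns, so that the frames have Hankel form.

**Example 1.** The logarithm of the condition number is necessary. Let $k\le n$, $\theta=1/10$, $\mu=\theta^k$ and $x_j\in\mathbb C^m$. For $0\le i<k$, let block row $s$ of frame $i$ be $\theta^ix_{i-s}$ if $s\le i$, and zero otherwise. We may take $\kappa=2\cdot10^k$.

The matrix $Q$ is diagonal. For $j<k$, its entries belonging to $x_j$ lie between $\theta^{2j}$ and $2\theta^{2j}$. The rows with $s=0$ therefore have leverage at least $mk/2$. So Theorem 1 is sharp up to a constant when $\log n\le k\le n$.

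Suppose now that some matrix $\Pi$ satisfies (17) with $\varepsilon=1/2$. Take $x_j=0$ for $j\ge k$, and put $u_j=\theta^jx_j$, so that $\|u\|_2^2\le x^*Qx\le2\|u\|_2^2$. The output of $\tilde T$ at position $s$ is $\theta^s\Pi$ applied to a shift of $u$. Position 0 shows that $\|\Pi\|_2^2\le3$. If $\Pi u=0$ for some $u\ne0$, then

$$\|\tilde Tx\|_2^2+\mu^2\|x\|_2^2\le\Big(\frac{3\theta^2}{1-\theta^2}+\theta^2\Big)\|u\|_2^2<\tfrac12x^*Qx,$$

contradicting (17). Hence $\Pi$ needs at least $mk=\Omega(m\log\kappa)$ rows.

**Example 2.** In two dimensions, mixing whole frames is not enough. Take $n$ frames of an $n$-by-$n$ image. Let row $s$ of frame $i$ be $x((i,n-1-i)-s)$, with $x=0$ outside $\Omega$. Then $\|T\|_2^2\le n$.

An image supported on the antidiagonal $s_1+s_2=n-1$ is seen only by the rows $s=0$, and satisfies $\|Tx\|_2=\|x\|_2$. Any mixture into fewer than $n$ frames annihilates some such image, so the analogue of (17) fails already for $\mu=1/2$. This is why §2 mixes the frames tile by tile, at rates that depend on the scale.

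## 6 Final Comments

For both classes of matrices in [4], we have shown that the regularized problem can be solved, up to logarithmic factors, at the cost of reading the data plus a term independent of the number of frames. No generating function is involved, and the regularization parameter enters only through its logarithm.

The results are operation counts in exact arithmetic. We have not analyzed rounding errors or run numerical tests, and the powers of $\Lambda$ in the sketch sizes are far too large for direct use.

We prove no lower bound for the terms that are independent of $k$. For TB matrices, however, circulant blocks already give $n$ unrelated dense problems in $m$ unknowns. Improving the term $m^\omega n$ would therefore mean solving such a batch faster than by one matrix product per problem.
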